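\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\ber}{\mathsf{ber}}
\newcommand{\eps}{\epsilon}

\title{Flat Tight Frames Attain the High-SNR Limits of\\ Bit-wise MAP Recovery of Continuous-Valued Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze bit-wise maximum a posteriori (B-MAP) support detection and Bayesian signal estimation with \emph{deterministic} measurement matrices. The signal has $N$ i.i.d.\ components, each non-zero with probability $\rho$. The non-zero values have a bounded, almost everywhere continuous density $f$ with a finite fourth moment. There are $\delta N$ measurements, and $N\to\infty$ before the noise level $\sigma$ tends to zero. We prove that for every $\delta>\rho$, all equal-norm tight frames with vanishing coherence have vanishing bit-error rate and mean-square error. For $\delta<\rho$, no matrix has vanishing mean-square error. Suppose further that the frames are \emph{flat}, which holds whenever the coherence is $O(N^{-1/2})$, and let $\kappa=(1-\rho)/(\delta-\rho)$. Then the minimum mean-square error is $(1+o(1))\rho\kappa\sigma^2$. If $f$ is continuous and positive at zero, the bit-error rate of B-MAP detection is $(1+o(1))2\rho f(0)\sigma\sqrt{2\kappa\ln(1/\sigma)}$. We also prove that no matrix of the same Frobenius norm improves either constant. Thus real equiangular tight frames, unions of mutually unbiased bases and explicit partial Hadamard matrices are optimal among all matrices in this regime. The results are information-theoretic, and no efficient decoder is claimed.
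\end{abstract}

\section{Introduction}

Consider the recovery of a $K$-sparse vector $x\in\RR^N$ from
\begin{equation}
y=Ax+\sigma z, \label{eq:model}
\end{equation}
where $A$ is an $M\times N$ matrix and $z$ is standard Gaussian noise. When the distribution of $x$ is known, the best decision on each support index is based on its a posteriori probability. Chae and Hong \cite{CH} built a greedy algorithm on this \emph{bit-wise maximum a posteriori} (B-MAP) principle, and observed in simulations that it works for quite different measurement matrices. Their analysis concerns binary signals and Gaussian matrices, and it calls for order $K\ln N$ measurements. This exceeds $N$ in the linear regime $K/N\to\rho>0$ that they consider. Two questions about exact B-MAP detection lie behind their work. How well does it perform with a given, non-random matrix? Which matrices are the best for it?

Much is known for random matrices. Let $M/N\to\delta$, and let the non-zero values have a density. Wu and Verd\'u \cite{WV} showed that $\delta=\rho$ is the threshold for stable recovery, both for the best matrices and for i.i.d.\ matrices. The support error was bounded in \cite{RG}, the replica formula for Gaussian matrices was proved in \cite{RP,BMDK}, and random spatially coupled matrices reach the threshold with an efficient decoder \cite{DJM}. For randomly sampled unitary matrices, the B-MAP error was predicted in \cite{TCVS} by the non-rigorous replica method. The replica formula for rotationally invariant matrices was proved in \cite{LFSW} under a high-temperature condition.

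Deterministic matrices are harder to analyze. Some standard ones have null vectors with only $O(\sqrt N)$ non-zero entries, so arguments based on restricted isometry fail at linear sparsity. For random supports, coherence bounds reach sparsity of order $N/\ln N$ \cite{Tropp}. Linear sparsity was recently reached for randomly subsampled unitary matrices with bounded entries \cite{CZJDL}. Many deterministic matrices were observed in \cite{MJGD} to have the Gaussian phase transition of $\ell_1$-minimization, and universality results for convex decoders are given in \cite{DSL,Proj}. That transition requires $\delta$ to be well above $\rho$. Particular partial Hadamard matrices are known to preserve the information dimension of the signal without noise \cite{HA}. Finally, it was conjectured in \cite{HZG,HGMZ} that equiangular tight frames minimize the noise amplification when the support is \emph{known}.

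In this paper, we answer both questions at high signal-to-noise ratio (SNR), with the support unknown. We assume an i.i.d.\ signal whose non-zero values have a bounded, almost everywhere continuous density $f$ with a finite fourth moment, and we let $N\to\infty$ before $\sigma\to0$. We first show that all equal-norm tight frames with vanishing coherence attain the threshold $\delta=\rho$. Our main result concerns \emph{flat} tight frames (Definition~\ref{def:frames}), which include those of coherence $O(N^{-1/2})$. For $\delta>\rho$, their minimum mean-square error and their B-MAP bit-error rate satisfy
\begin{equation}
\mmse\sim\rho\kappa\sigma^2,\qquad \ber\sim2\rho f(0)\,\sigma\sqrt{2\kappa\ln(1/\sigma)},\qquad \kappa=\frac{1-\rho}{\delta-\rho},\label{eq:main}
\end{equation}
where the second formula requires $f$ to be continuous and positive at zero. We prove that no matrix of the same Frobenius norm has a smaller constant in either formula. Hence (\ref{eq:main}) gives the asymptotic noise sensitivity, in the sense of \cite{WV}, of the best linear encoder under this norm constraint, and explicit matrices attain it for every $\delta\in(\rho,1)$. For comparison, a Gaussian matrix of the same norm has the larger error $\rho\sigma^2/(\delta-\rho)$ even for least squares on the true support. The result is an analog counterpart of the theorem that symmetric codes achieve capacity on erasure channels under bit-MAP decoding \cite{KKMPSU}, although the proof does not use symmetry.

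The main idea is to compare the signal with a sample from the posterior. Sparse vectors on which the matrix behaves badly do exist. We show, however, that the interference caused by any sparse vector has a short description, so it cannot imitate the random non-zero values of the signal. The descriptions come from Maurey's empirical method, as used for random partial Fourier matrices in \cite{RV08,HR}. The converse applies the Welch bound to successive Schur complements.

Section~\ref{sec:pre} fixes the model and the classes of matrices. Section~\ref{sec:proxy} introduces the proxy used in the analysis. Section~\ref{sec:analysis} proves the achievability results, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$. The columns of $A$ are $a_1,\dots,a_N$, and $P=A^\T A$. For $\Tc\subseteq[N]$, $A_\Tc$ is the column submatrix and $x_\Tc$ is the subvector, padded with zeros when needed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\triangle$ denotes the symmetric difference.

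An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$ with all other parameters, including $\sigma$, fixed. For random quantities, $o(N)$ is meant in probability. The constants $C$ depend only on $\rho,\delta,f$, on the sequence of matrices when one is fixed, and on their subscripts.

\subsection{Problem Formulation}

Fix $\rho,\delta\in(0,1)$ and let $M/N\to\delta$. In (\ref{eq:model}) we take $x_i=s_iU_i$, where the variables $s_i\sim\mathrm{Bern}(\rho)$, $U_i\sim f$ and $z\sim\mathcal N(0,I_M)$ are independent. Throughout, the density $f$ is bounded, is almost everywhere continuous, and has a finite fourth moment. Gaussian and uniform densities qualify. The support is $\Sc=\{i:s_i=1\}$. B-MAP detection sets $\hat s_i=1$ if and only if $\PP(s_i=1|y)>1/2$. We study
\[
\ber(A,\sigma)=\frac1N\sum_{i}\PP(\hat s_i\ne s_i),\qquad
\mmse(A,\sigma)=\frac1N\EE\big\|x-\EE[x|y]\big\|^2 .
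\]
These are the smallest errors among all detectors and estimators, randomized ones included. For a sequence of matrices, $\overline\ber(\sigma)$ and $\overline\mmse(\sigma)$ denote the upper limits as $N\to\infty$. When $\rho<\delta$, we let $\kappa$ be as in (\ref{eq:main}) and put $q=1/\kappa\in(0,1)$.

\subsection{The Measurement Matrices}

\begin{definition}\label{def:frames}
A matrix $A$ is an \emph{equal-norm tight frame} if $AA^\T=I_M$ and $\|a_i\|^2=M/N$ for all $i$. Let
\[
\alpha_N=\max_i\sum_{j\ne i}(a_i^\T a_j)^4 .
\]
A sequence of equal-norm tight frames is \emph{incoherent} if $\alpha_N\to0$, and \emph{flat} if $\alpha_N=O(1/N)$.
\end{definition}

Since $P$ is a projection, $\alpha_N\le\max_{i\ne j}P_{ij}^2$. Thus vanishing coherence implies incoherence, and coherence $O(N^{-1/2})$ implies flatness.

\begin{example}\label{ex}
Real equiangular tight frames with $M/N\to\delta$ are flat. So is a normalized union of a fixed number of real mutually unbiased bases, such as the identity together with a Hadamard basis.

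For an arbitrary $\delta$, let $N=4^n$ and index the rows of the orthogonal Sylvester--Hadamard matrix by the plane $\mathbb F_{2^n}^2$. Choose any $k=\lfloor\delta2^n\rfloor$ lines through the origin, and keep the rows indexed by their non-zero points. A non-trivial additive character is trivial on exactly one line through the origin. Hence every off-diagonal entry of $P$ equals $-k/N$ or $(2^n-k)/N$, and the sequence is flat.
\end{example}

\subsection{Known Results}

Besides standard concentration inequalities, we use the following four results.

\begin{enumerate}
\item[(F1)] \cite{BBLM} Let $F$ be a function of independent bits, and let $D_lF$ be its change when bit $l$ is flipped. For $m\ge2$, $\|F-\EE F\|_{L^m}\le C_m\|(\sum_l(D_lF)^2)^{1/2}\|_{L^m}$.
\item[(F2)] \cite{Wachter,NS,HGMZ} Consider two asymptotically free projections with normalized ranks $\rho<\delta$. The spectral distribution of the second, compressed to the range of the first, converges to the Wachter law. This law is supported in $[\lambda_-,1]$, where $\lambda_-=(\sqrt{\delta(1-\rho)}-\sqrt{\rho(1-\delta)})^2>0$, and the mean of $1/\lambda$ under it is $\kappa$.
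\item[(F3)] \cite{RV15} If a vector has independent components with densities bounded by $b$, then its orthogonal projection onto any $n$-dimensional subspace has density at most $(Cb)^n$.
\item[(F4)] (van Trees, see \cite{GL}) Let $g$ have i.i.d.\ components whose density is smooth, compactly supported, and of Fisher information $I_0<\infty$. Every estimator of $g$ from $Bg+\sigma z$ has expected squared error at least $\sigma^2\tr(\sigma^2I_0I+B^\T B)^{-1}$.
\end{enumerate}

\section{The Least-Squares Proxy}\label{sec:proxy}

In this section and the next, $\rho<\delta$. We attach a proxy vector to each support. On the support it is the least-squares estimate, and elsewhere it is the correlation with the least-squares residual, divided by $q$. A few indices are removed first to make the least-squares problem well conditioned.

\begin{definition}
Given $\Sc_0\subseteq\Sc$, let $\Pi$ be the coordinate projection onto $\Sc_0$ and let $J=P\Pi+q(I-\Pi)$. The \emph{proxy}, its \emph{noise} and the \emph{interference matrix} are
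\[
\gamma=J^{-1}A^\T y,\qquad \xi=J^{-1}A^\T z,\qquad G=J^{-1}(qI-P).
\]
\end{definition}

The value of $q$ makes the diagonal of $G$ vanish asymptotically, as in orthogonal approximate message passing \cite{MP}.

\begin{theorem}\label{thm:proxy}
For an incoherent sequence, $\Sc_0$ can be chosen as a function of $\Sc$ so that $\|J^{-1}\|\le C$ always, $|\Sc\setminus\Sc_0|=o(N)$, and the following hold.
\begin{enumerate}
\item[(i)] $\|\gamma-x-\sigma\xi\|^2=o(N)$. The empirical law of $(s_i,x_i,\xi_i)$ converges in probability, together with its second moments, to the law of $(s_1,x_1,\sqrt\kappa Z)$, where $Z\sim\mathcal N(0,1)$ is independent of $(s_1,x_1)$.
\item[(ii)] $\sum_{j\notin\Sc}|\operatorname{dist}(a_j,\operatorname{span}A_\Sc)^2-q|=o(N)$.
\item[(iii)] Suppose that the sequence is flat. Fix $\eta,r>0$, and then any sufficiently small $\eps>0$. W.h.p.\ there is a decomposition $G=X+G_1+G_2$, determined by $\Sc$, such that $\|G_1\|\le\eta$, $\|G_2\|\le C_\eta$, $\operatorname{rank}G_2=o(N)$, and all but $\eps^rN$ rows of $X$ satisfy
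\begin{equation}
\textstyle\sum_jX_{ij}^4\le\eps^{-1/2}/N.\label{eq:row}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:proxy}, which uses the two lemmas below.
\end{IEEEproof}

\subsection{Two Technical Lemmas}

Let $B=P-\frac MNI$, $E=\diag(s_i-\rho)$ and $W_k=B(EB)^{k-1}$. Each $W_k$ is symmetric with norm at most one, and $B$ has zero diagonal.

\begin{lemma}\label{lem:words}
For all $k\ge1$ and $i\in[N]$,
\[
\EE(W_k)_{ii}^2+\EE\textstyle\sum_j(W_k)_{ij}^4\le C_k\alpha_N .
\]
For a flat sequence, we also have $\|\sum_j(W_k)_{ij}^4\|_{L^m}\le C_{k,m}/N$ for every $m\geq1$.
\end{lemma}
\begin{IEEEproof}
Both claims hold for $k=1$, and we use induction. Below, $\sum_{a,b}$ runs over $1\le a,b<k$. Flipping $s_l$ adds $\pm e_le_l^\T$ to $E$. Expanding the product and bounding the inner factors $(W_c)_{ll}$ by one gives
\begin{equation}
|D_l(W_k)_{ij}|\le C_k\sum_{a,b}|(W_a)_{il}|\,|(W_b)_{lj}|.\label{eq:flip}
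\end{equation}
We have $(W_k)_{ij}=\sum_lB_{il}(s_l-\rho)(W_{k-1})_{lj}$, and $|\EE(s_l-\rho)F|\le\EE|D_lF|$ for any $F$. By (\ref{eq:flip}) for $W_{k-1}$, Cauchy--Schwarz and the induction hypothesis,
\begin{equation}
|\EE(W_k)_{ij}|\le C_k\sum_{a,b}\sum_l|B_{il}|\,\|(W_a)_{ll}\|_{L^2}\|(W_b)_{lj}\|_{L^2}\le C_k\sqrt{\alpha_N}.\label{eq:mean}
\end{equation}
Put $V_{ij}=\sum_{a,b}\sum_l(W_a)_{il}^2(W_b)_{lj}^2$. By (F1) and (\ref{eq:flip}),
\begin{equation}
\|(W_k)_{ij}-\EE(W_k)_{ij}\|_{L^m}\le C_{k,m}\|V_{ij}^{1/2}\|_{L^m}.\label{eq:fluct}
\end{equation}
Every row and column of $W_b$ has norm at most one. The arithmetic--geometric mean inequality and Cauchy--Schwarz therefore give
\begin{equation}
V_{ij}\le C_k\sum_{a<k}\sum_l\big[(W_a)_{il}^4+(W_a)_{jl}^4\big],\qquad
\sum_jV_{ij}^2\le C_k\sum_{a<k}\sum_l(W_a)_{il}^4.\label{eq:V}
\end{equation}

The first bound in (\ref{eq:V}), with (\ref{eq:mean}) and (\ref{eq:fluct}) for $m=2$, shows that $\EE(W_k)_{ii}^2\le C_k\alpha_N$. The second, with $m=4$, bounds the sum over $j$ of the centered fourth moments by $C_k\alpha_N$. The means contribute $\sum_j(\EE(W_k)_{ij})^4\le C_k\alpha_N\sum_j\EE(W_k)_{ij}^2\le C_k\alpha_N$. This proves the first claim.

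In the flat case, (\ref{eq:mean}), (\ref{eq:fluct}), the first bound in (\ref{eq:V}) and the induction hypothesis give $\|(W_k)_{ij}\|_{L^{4m}}\le C_{k,m}N^{-1/2}$. The second claim follows from Minkowski's inequality.
\end{IEEEproof}

Both $B$ and $E$ satisfy quadratic equations. Hence every fixed polynomial in $P$ and $\diag(s)$ has the form
\begin{equation}
\diag(c_{s_i})+X,\qquad X\in\operatorname{span}\{E^aW_kE^b:a,b\in\{0,1\},\ k\ge1\},\label{eq:poly}
\end{equation}
where $c_0,c_1$ and the finitely many coefficients of $X$ are deterministic and bounded. For an incoherent sequence, Lemma~\ref{lem:words} gives $\sum_iX_{ii}^2=o(N)$. Thus $P$ and $\diag(s)$ are asymptotically free, and by (F2) the spectral distribution of $A_\Sc^\T A_\Sc$ converges in probability to the Wachter law. Limit laws of this kind are known \cite{Farrell,MMP,Kunisky}. We will also need the row estimates of Lemma~\ref{lem:words}, and the following control of the outlying eigenvalues.

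\begin{lemma}\label{lem:trim}
For an incoherent sequence, there are a constant $c>0$ and a rule $\Sc\mapsto\Sc_0\subseteq\Sc$ such that $\|Av\|\ge c\|v\|$ for all $v$ supported on $\Sc_0$, and $|\Sc\setminus\Sc_0|=o(N)$.
\end{lemma}
\begin{IEEEproof}
Fix $\rho_+\in(\rho,\delta)$. Generate $\Sc$ from a $\mathrm{Bern}(\rho_+)$ set $\Sc_+$ by deleting each index independently with probability $p=1-\rho/\rho_+$. By the limit law, there is $\lambda_0>0$ such that the eigenvectors of $A_{\Sc_+}^\T A_{\Sc_+}$ with eigenvalue below $\lambda_0$ span a space $\mathcal K$ of dimension $o(N)$.

Fix $L\geq1$. The ball of radius $L\sqrt N$ in $\mathcal K$ has a net of mesh $o(\sqrt N)$ and size $e^{o(N)}$. Clip the entries of all net points to $[-L,L]$. Conditionally on $\Sc_+$, Hoeffding's inequality and a union bound show that w.h.p.\ every clipped point $w$ satisfies
\[
\|w_{\Sc_+\setminus\Sc}\|^2\ge p\|w\|^2-o(N).
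\]
Let $v$ be supported on $\Sc$ with $\|v\|_\infty\le L$. Its distance from $\mathcal K$ is at most $\|Av\|/\sqrt{\lambda_0}$, so some clipped point $w$ has $\|v-w\|\le\|Av\|/\sqrt{\lambda_0}+o(\sqrt N)$. Since $v$ vanishes on $\Sc_+\setminus\Sc$, we get $\sqrt p\,\|w\|\le\|v-w\|+o(\sqrt N)$. Therefore, w.h.p.\ all such $v$ satisfy
\begin{equation}
\|v\|\le C_0\|Av\|+o(\sqrt N),\label{eq:bounded}
\end{equation}
with $C_0$ independent of $L$. The same then holds for some $L=L_N\to\infty$.

Set $c=1/(2C_0)$ and start from the matrix $\Sigma=0$. While there is a unit vector $v$ supported on $\{i\in\Sc:\Sigma_{ii}<1\}$ with $\|Av\|<c$, add to $\Sigma$ the largest multiple of $vv^\T$ that keeps its diagonal at most one. Each step saturates a new index, so the procedure stops. Let $\Sc_0$ consist of the unsaturated indices of $\Sc$. It has the required conditioning, and $|\Sc\setminus\Sc_0|\le\tr\Sigma$.

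We bound $\tr\Sigma$ by truncated Gaussian rounding, as in \cite{CW}. Let $g\sim\mathcal N(0,\Sigma)$, so that $\EE\|Ag\|^2\le c^2\tr\Sigma$. Clipping $g$ at $L_N$ changes it by $o(N)$ in mean square. Applying (\ref{eq:bounded}) to the clipped vector gives $\sqrt{\tr\Sigma}\le\frac12\sqrt{\tr\Sigma}+o(\sqrt N)$. Hence $\tr\Sigma=o(N)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:proxy}}\label{pf:proxy}

Take $\Sc_0$ from Lemma~\ref{lem:trim} and let $\mathcal U=[N]\setminus\Sc_0$. Put
\[
H=A_{\Sc_0}^\T A_{\Sc_0},\qquad R=A_{\Sc_0}^\T A_{\mathcal U},\qquad Q=A_{\mathcal U}^\T A_{\mathcal U}-R^\T H^{-1}R .
\]
Here $Q$ is the Gram matrix of the columns in $\mathcal U$ after projection onto $(\operatorname{span}A_{\Sc_0})^\perp$. The matrix $J$ is block triangular with diagonal blocks $H$ and $qI$, so $\|J^{-1}\|\le C$. Block inversion gives
\begin{equation}
G=\begin{pmatrix}qH^{-1}-I&-H^{-1}R\\-R^\T H^{-1}&I-Q/q\end{pmatrix}.\label{eq:G}
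\end{equation}
The spectrum of $H$ lies in $[c^2,1]$ and, by interlacing, its distribution converges to the Wachter law. So $\tr H^{-1}=\kappa|\Sc_0|+o(N)$. Tightness gives $\tr Q=M-|\Sc_0|=q|\mathcal U|+o(N)$. Thus both diagonal blocks of $G$ have trace $o(N)$.

In (\ref{eq:G}), including inside $Q$, replace $H^{-1}$ by a polynomial in $H$ that approximates $1/\lambda$ on $[c^2,1]$. We choose it so that $G$ changes by at most $\eta/3$ in norm. The result is a fixed polynomial in $P$ and $\Pi$. Replacing $\Pi$ by $\diag(s)$ changes it by a matrix of rank $o(N)$ and norm at most $C_\eta$, and brings it to the form (\ref{eq:poly}). Comparing the traces of the two diagonal blocks shows that $|c_0|,|c_1|\le\eta/3+o(1)$. We absorb the diagonal term into $G_1$ and obtain $G=X+G_1+G_2$ with the stated norm and rank bounds. Since $\sum_iX_{ii}^2=o(N)$ and $\eta$ is arbitrary,
\begin{equation}
\textstyle\sum_iG_{ii}^2=o(N).\label{eq:diag}
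\end{equation}

\emph{Part (i):} Since $J\Pi=P\Pi$, we have $\gamma-x-\sigma\xi=(J^{-1}P-I)x_{\Sc\setminus\Sc_0}$, whose squared norm is $o(N)$. Given $x$, the vector $\xi$ is Gaussian with covariance $H^{-1}$ on $\Sc_0$ and $Q/q^2$ on $\mathcal U$. Its variances are therefore $\kappa(1\pm G_{ii})$. It is also a $C$-Lipschitz function of $z$. By Gaussian concentration, empirical averages of Lipschitz functions and the quantity $\|\xi\|^2/N$ concentrate around their conditional means. These means converge to the claimed limits by (\ref{eq:diag}) and the law of large numbers.

\emph{Part (ii):} The squared distance of $a_j$ from $\operatorname{span}A_{\Sc_0}$ is $Q_{jj}=q(1-G_{jj})$. Passing from $\Sc_0$ to $\Sc$ lowers these squared distances, by a total of at most $|\Sc\setminus\Sc_0|$ because $AA^\T=I$. Now use (\ref{eq:diag}).

\emph{Part (iii):} Let $\mathcal A$ be the set of $s$ for which $X=X(s)$ violates (\ref{eq:row}) in at most $\eps^rN$ rows. Lemma~\ref{lem:words} with $m>2r$ and Markov's inequality give $\PP(\mathcal A)\ge1/2$ for small $\eps$. By the bounded-difference inequality, w.h.p.\ $s$ is within Hamming distance $N^{2/3}$ of some $\tilde s\in\mathcal A$. Replacing $X(s)$ by $X(\tilde s)$ adds to $G_2$ a matrix of rank $o(N)$ and bounded norm. This proves Theorem~\ref{thm:proxy}.

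\section{Asymptotic Analysis of B-MAP Detection}\label{sec:analysis}

We now state the achievability results. The first one needs only incoherence.

\begin{theorem}\label{thm:threshold}
For an incoherent sequence with $\rho<\delta$ and all sufficiently small $\sigma$,
\[
\overline\ber(\sigma)\le\sigma^{q/16},\qquad\overline\mmse(\sigma)\le C\sigma^{q/32}.
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:threshold}.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
For a flat sequence with $\rho<\delta$, the following hold as $\sigma\to0$.
\begin{enumerate}
\item[(a)] $\overline\mmse(\sigma)\le(1+o(1))\rho\kappa\sigma^2$.
\item[(b)] If $f$ vanishes on $(-\beta,\beta)$ for some $\beta>0$, then $\overline\ber(\sigma)\le\exp\big(-(1-o(1))\beta^2/(8\kappa\sigma^2)\big)$.
\item[(c)] If $f$ is continuous and positive at zero, then $\overline\ber(\sigma)\le(1+o(1))2\rho f(0)\sigma\sqrt{2\kappa\ln(1/\sigma)}$.
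\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{pf:key} and~\ref{pf:sharp}.
\end{IEEEproof}

Both proofs use the following construction. Given $y$, draw $x'$ from the posterior, independently of $x$, and let $z'=(y-Ax')/\sigma$. The pairs $(x,z)$ and $(x',z')$ are exchangeable. Primes mark the objects built from the second pair, and Theorem~\ref{thm:proxy} applies to them too. Since $J\gamma=A^\T y=J'\gamma'$, we have $J(\gamma-\gamma')=(J'-J)\gamma'$. This is the identity
\begin{equation}
\Delta:=\gamma-\gamma'=Gu,\qquad u:=(\Pi-\Pi')\gamma'.\label{eq:Delta}
\end{equation}
The vector $u$ is supported on $\Sc_0\triangle\Sc_0'$.

The vector $\hat x=\Pi'\gamma'$ is a randomized function of $y$, and $\hat x=\Pi\gamma-u-\Pi\Delta$. Theorem~\ref{thm:proxy}(i) gives $\|\Pi\gamma-x\|^2=\rho\kappa\sigma^2N+o(N)$. Hence
\begin{equation}
\|\hat x-x\|\le\sigma\sqrt{\rho\kappa N}+C\|u\|+o(\sqrt N).\label{eq:est}
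\end{equation}
A bound on $\|\hat x-x\|^2/N$ that holds w.h.p.\ also bounds $\overline\mmse$. To see this, project $\hat x$ onto a ball of radius $C\sqrt N$ that contains $x$ w.h.p., and use the uniform integrability of $\|x\|^2/N$.

Finally, Theorem~\ref{thm:proxy}(i) and the fourth moment of $f$ imply that, for fixed $\tau,\eps>0$ and $\sigma\le1$, w.h.p.
\begin{equation}
\sum_{i:|\gamma_i|>\tau}\gamma_i^2\le\frac{CN}{\tau^2},\qquad\max_{|\Tc|\le\eps N}\|\gamma_\Tc\|^2\le C\sqrt\eps\,N.\label{eq:ui}
\end{equation}
The second bound follows from the first with $\tau=\eps^{-1/4}$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}

We show that w.h.p.
\begin{equation}
|\Sc\triangle\Sc'|\le\sigma^{q/16}N.\label{eq:coarse}
\end{equation}
This suffices. The detector that outputs $\Sc'$ gives the bound on $\overline\ber$, and (\ref{eq:est}) with (\ref{eq:ui}) gives the bound on $\overline\mmse$. By exchangeability, it is enough to rule out a violation of (\ref{eq:coarse}) in which $|\Sc\setminus\Sc'|\ge|\Sc'\setminus\Sc|$.

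Call a set \emph{good} if it satisfies Theorem~\ref{thm:proxy}(ii) with a deterministic $o(N)$ bound, chosen so that $\Sc'$ is good w.h.p. Condition on $\Sc$. Fix a good set $\Tc$ such that $m=|\Sc\triangle\Tc|>\sigma^{q/16}N$ and $\mathcal D=\Sc\setminus\Tc$ has size at least $m/2$. Let $L$ be the matrix $A_{\mathcal D}$ with its columns projected onto $(\operatorname{span}A_\Tc)^\perp$. For large $N$ we have $\|L\|\le1$ and $\|L\|_F^2\ge\frac34q|\mathcal D|$. So at least $n=\lceil qm/4\rceil$ squared singular values of $L$ are at least $q/4$.

Apply (F3) to the span of the top $n$ right singular vectors. An $n$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/n)^{n/2}$, so for small $\sigma$,
\[
\PP\big(\|Lx_{\mathcal D}\|\le3\sigma\sqrt N\ \big|\ \Sc\big)\le\big(C\sigma\sqrt{N/m}\big)^n\le\sigma^{qm/8}.
\]
For each $m$ there are at most $(eN/m)^m\le(e\sigma^{-q/16})^m$ sets $\Tc$. By a union bound, w.h.p.\ $\|Lx_{\mathcal D}\|>3\sigma\sqrt N$ for all of them.

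If $\Sc'$ were one of these sets, then $Lx_{\mathcal D}$ would be a projection of $A(x-x')=\sigma(z'-z)$. That vector has norm at most $3\sigma\sqrt N$ w.h.p. This proves (\ref{eq:coarse}) and the theorem.

\subsection{The Interference of Sparse Vectors}\label{pf:key}

If $i\in\Sc\setminus\Sc'$ and both noise terms at $i$ are small, then $\Delta_i\approx x_i$. The next lemma shows that such coincidences carry little energy, simultaneously for all sparse $u$.

\begin{lemma}\label{lem:key}
Consider a flat sequence. For $\eta\in(0,1)$ and $r\ge1$ there are $\zeta,\eps_0>0$ with the following property. Fix $\sigma,\eps\in(0,\eps_0]$ and $\omega\in[\eps^r,1]$. For $v\in\RR^N$, let $\mathcal R(v)$ be the set of $i$ with $|v_i|\le\eps^{-r}$ such that
\[
\sigma|\xi_i|\ge\zeta,\qquad\text{or}\qquad s_i=1\ \text{ and }\ |x_i-v_i|\le3\zeta .
\]
Then w.h.p.\ every $u$ with at most $\eps N$ non-zero entries and $\|u\|^2\le\omega N$ satisfies
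\[
\sum_{i\in\mathcal R(Gu)}(Gu)_i^2\le\eta\omega N .
\]
\end{lemma}
\begin{IEEEproof}
Let $p(\zeta)=\sup_{w\in\RR}\PP(|U_1-w|\le6\zeta(1+|w|))$. Then $p(\zeta)\to0$ as $\zeta\to0$: use the boundedness of $f$ for $|w|\le\zeta^{-1/2}$, and its tail otherwise. We fix $\zeta\le1/8$ at the end. Condition on $\Sc$, and take the decomposition of Theorem~\ref{thm:proxy}(iii) with $\|G_1\|\le\zeta^2$ and at most $\eps^{5r}N$ exceptional rows. Let $t$ range over the powers of two in $[\eps^r/2,\eps^{-r}]$. Write $v=Gu$ and $v^\circ=(X+G_2)u$.

\emph{1) Short descriptions.} Put $\ell=\sqrt{\eps\omega}\,N\ge\|u\|_1$ and $m_t=\lceil\eps^{1/8}\omega N/t^2\rceil$. Consider the random vector that equals $\ell\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\ell$, and zero with the remaining probability. Let $\tilde u$ be the average of $m_t$ independent copies. Then $\EE\tilde u=u$. In every row that satisfies (\ref{eq:row}), Cauchy--Schwarz gives
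\[
\operatorname{Var}\big((X\tilde u)_i\big)\le\frac{\ell}{m_t}\sum_jX_{ij}^2|u_j|\le\frac{\eps^{1/4}\omega N}{m_t}\le\eps^{1/8}t^2 .
\]
For small $\eps$, the error in such a row exceeds $\zeta t$ with probability at most $\eps^{1/9}$. The componentwise median of $2\lceil50r\rceil+1$ independent copies of $X\tilde u$ lowers this probability to $\eps^{5r}$. So some realization of the median is within $\zeta t$ of $Xu$ outside $2\eps^{5r}N$ indices.

The vector $\tilde u$ lies in a set of at most $\binom{2N+m_t}{m_t}$ points that does not depend on $u$, and $N/m_t\le\eps^{-4r}$. The vector $G_2u$ is within $o(\sqrt N)$ of a net of size $e^{o(N)}$. Adding the medians to the net points, we obtain a family $\mathcal W_t$, determined by $\Sc$, with
\[
\ln|\mathcal W_t|\le L_t:=C_rm_t\ln(1/\eps).
\]
For every admissible $u$, some $w\in\mathcal W_t$ satisfies
\begin{equation}
|v_i^\circ-w_i|\le2\zeta t\quad\text{for all but }3\eps^{5r}N\text{ indices}.\label{eq:approx}
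\end{equation}

\emph{2) Few coincidences.} For $w\in\mathcal W_t$, let $\mathcal C(w)=\{i:|w_i|\ge t/2\}$. Let $n(w)$ count the $i\in\mathcal C(w)$ such that
\[
\sigma|\xi_i|\ge\zeta,\qquad\text{or}\qquad s_i=1\ \text{ and }\ |x_i-w_i|\le6\zeta(1+|w_i|).
\]
Given $\Sc$, the non-zero values are independent. By the Chernoff bound, the indices of the second kind number at most $2p(\zeta)|\mathcal C(w)|+2L_t$, except with probability $e^{-2L_t}$. Since $\xi$ is Gaussian with bounded covariance, $\sum_{i\in\mathcal C(w)}\xi_i^2\le C(|\mathcal C(w)|+L_t)$, except with probability $e^{-2L_t}$. Take $\sigma$ so small that $C\sigma^2\le\zeta^3$. As $L_t\to\infty$, a union bound shows that w.h.p.
\begin{equation}
n(w)\le(2p(\zeta)+\zeta)|\mathcal C(w)|+3L_t\quad\text{for all }t\text{ and all }w\in\mathcal W_t.\label{eq:count}
\end{equation}

\emph{3) Summation over scales.} The indices with $|v_i|<\eps^r$ contribute at most $\eps^{2r}N$. Every other $i\in\mathcal R(v)$ has $t\le|v_i|<2t$ for exactly one $t$. Those among them with $|(G_1u)_i|>\zeta t$ contribute at most $4\zeta^{-2}\|G_1u\|^2\le4\zeta^2\omega N$ in total.

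For the remaining indices at scale $t$, take $w$ from (\ref{eq:approx}). Apart from the exceptions there, they satisfy $|v_i-w_i|\le3\zeta t$, so they are counted by $n(w)$. Moreover, (\ref{eq:approx}) gives
\[
|\mathcal C(w)|\le|\{i:|v^\circ_i|\ge t/4\}|+3\eps^{5r}N .
\]
Summing a geometric series, $\sum_tt^2|\{i:|v^\circ_i|\ge t/4\}|\le C\|(G-G_1)u\|^2\le C\omega N$. There are at most $C_r\ln(1/\eps)$ scales, and $\sum_tt^2\eps^{5r}\le C\eps^{3r}$. With (\ref{eq:count}) and $\omega\ge\eps^r$, we conclude that
\[
\sum_{i\in\mathcal R(v)}v_i^2\le\Big(C\big(p(\zeta)+\zeta\big)+C_r\eps^{1/8}\ln^2(1/\eps)\Big)\omega N .
\]
Choosing first $\zeta$ and then $\eps_0$ small proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Fix a small $\eta>0$, let $r=2+32/q$, and take $\zeta$ from Lemma~\ref{lem:key}. Then fix a sufficiently small $\sigma$. Let $\eps_*$ be the infimum of the numbers $a$ such that $|\Sc\triangle\Sc'|\le aN$ w.h.p. Define $\omega_*$ in the same way for $\|u\|^2$, with $u$ as in (\ref{eq:Delta}). By (\ref{eq:coarse}) and (\ref{eq:ui}), $\eps_*\le\sigma^{q/16}$ and $\omega_*\le C\sigma^{q/32}$. For any $\eps$ with $\eps_*<\eps\le2\sigma^{q/16}$, put
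\[
\theta=\sigma\sqrt{2\kappa\ln(1/\eps)},\qquad\omega=\max\{2\omega_*,\ \eps\theta^2\}.
\]
Then $\omega\in[\eps^r,1]$. So Lemma~\ref{lem:key} applies w.h.p.\ to $\Delta=Gu$ and, by exchangeability, to $-\Delta=G'u'$. The estimates below hold w.h.p.

By Theorem~\ref{thm:proxy}, we may discard $o(N)$ indices so that on the others $\Sc_0$ agrees with $\Sc$ and $\gamma_i=x_i+\sigma\xi_i+o(1)$ uniformly, and likewise with primes. By (\ref{eq:ui}), the discarded indices contribute $o(N)$ to every squared norm of $\gamma$, $\gamma'$, $u$ or $\Delta$.

\emph{1) The two proxies agree on the errors.} Let
\[
\mathcal G=\{i\in\Sc:|x_i'|\le\zeta/2\}\cup\{i\in\Sc':|x_i|\le\zeta/2\}\ \supseteq\ \Sc\triangle\Sc' .
\]
Suppose that $i$ is in the first of these two sets and that $\sigma|\xi_i|,\sigma|\xi_i'|<\zeta$. Then $|x_i-\Delta_i|\le3\zeta$. The second set is symmetric. Hence every $i\in\mathcal G$ with $|\Delta_i|\le\eps^{-r}$ lies in $\mathcal R(\Delta)\cup\mathcal R'(-\Delta)$. By (\ref{eq:ui}), the larger entries of $\Delta$ have energy at most $C\eps^{2r}N\le\eta\omega N$. Lemma~\ref{lem:key} now gives
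\begin{equation}
\|\Delta_{\mathcal G}\|^2\le4\eta\omega N.\label{eq:agree}
\end{equation}

\emph{2) The energy of the errors.} By Theorem~\ref{thm:proxy}(i) and the Gaussian tail bound,
\begin{equation}
|\{i:\sigma|\xi_i|>\theta\}|\le\eta\eps N,\qquad\max_{|\Tc|\le\eps N}\sigma^2\|\xi_\Tc\|^2\le2\eps\theta^2N,\label{eq:noise}
\end{equation}
and the same holds for $\xi'$. Up to $o(1)$, the entry $\gamma_i'$ equals $\sigma\xi_i'$ on $\Sc\setminus\Sc'$ and $\sigma\xi_i-\Delta_i$ on $\Sc'\setminus\Sc$. Therefore (\ref{eq:agree}) and (\ref{eq:noise}) imply $\omega_*\le6\eps\theta^2+8\eta\omega$. For $\eta\le1/32$ this yields
\begin{equation}
\omega\le24\eps\theta^2 .\label{eq:omega}
\end{equation}
With $\eps=2\sigma^{q/16}$, the right-hand side is $o(\sigma^2)$ as $\sigma\to0$. Part (a) follows from (\ref{eq:est}).

\emph{3) The number of errors.} Put $\eta_1=\eta^{1/3}$. Call an index \emph{irregular} if it was discarded, if $\sigma|\xi_i|>\theta$ or $\sigma|\xi_i'|>\theta$, or if it lies in $\mathcal G$ and $|\Delta_i|>\eta_1\theta$. By (\ref{eq:agree})--(\ref{eq:omega}), at most $100\eta_1\eps N$ indices are irregular. A regular index $i\in\Sc\setminus\Sc'$ satisfies
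\begin{equation}
|\gamma_i|\le(1+\eta_1)\theta+o(1),\qquad|x_i|\le(2+\eta_1)\theta+o(1),\label{eq:regular}
\end{equation}
and the primed version holds on $\Sc'\setminus\Sc$.

We have $\overline\ber(\sigma)\le\eps_*$, so we may assume $\eps_*>0$. Take $\eps=2\eps_*$ and $\eta_1\le1/600$. Along a subsequence, $|\Sc\triangle\Sc'|\ge\eps N/3$ with probability bounded away from zero. On that event, $\Sc\triangle\Sc'$ contains at least $\eps N/6$ regular indices.

In case (b), any one of these indices gives $\beta\le(2+\eta_1)\theta$ by (\ref{eq:regular}). Equivalently,
\[
\eps\le\exp\Big(-\frac{\beta^2}{2(2+\eta_1)^2\kappa\sigma^2}\Big).
\]
Since $\eta$ is arbitrary, part (b) follows.

For any $f$, Theorem~\ref{thm:proxy}(i) shows that at most $(4\|f\|_\infty\theta+o(1))N$ indices $i\in\Sc$ have $|\gamma_i|\le2\theta$. So (\ref{eq:regular}) gives $\eps\le48\|f\|_\infty\theta$. It follows that $\eps_*\le C_1\sigma\sqrt{\ln(1/\sigma)}$, with $C_1$ independent of $\eta$.

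\emph{4) The constant in (c).} Now take $\eps=2C_1\sigma\sqrt{\ln(1/\sigma)}$. Then $\theta\sim\sigma\sqrt{2\kappa\ln(1/\sigma)}$ and $\eps\le C\theta$. Consider the randomized detector that declares $i$ when $|\gamma_i'|>(1+2\eta_1)\theta$, and let $i$ be regular.

If $i\notin\Sc$, then either $i\notin\Sc'$ or $i\in\mathcal G$. In both cases $|\gamma_i'|\le(1+\eta_1)\theta+o(1)$, so there is no false alarm. If $i\in\Sc$ is missed, then $|x_i'|\le3\theta\le\zeta/2$. Hence $i\in\mathcal G$ and $|\gamma_i|\le(1+3\eta_1)\theta$. By Theorem~\ref{thm:proxy}(i),
\[
\overline\ber(\sigma)\le\rho\,\PP\big(|U_1+\sigma\sqrt\kappa Z|\le(1+3\eta_1)\theta\big)+100\eta_1\eps\le\big(2\rho f(0)+C\eta_1+o(1)\big)\theta ,
\]
where the last $o(1)$ refers to $\sigma\to0$. Letting $\eta\to0$ proves part (c) and the theorem.

\section{Optimality Among All Measurement Matrices}\label{sec:converse}

We now allow every matrix with $\|A\|_F^2\le M$, which is the energy of a tight frame. The matrix may depend on $f$, $\rho$ and $\sigma$, and its columns may have unequal norms. Define
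\[
\mmse^\star(\sigma)=\liminf_{N\to\infty}\ \inf_{\|A\|_F^2\le M}\mmse(A,\sigma),
\]
and define $\ber^\star(\sigma)$ in the same way.

\begin{theorem}\label{thm:converse}
If $\delta<\rho$, then $\inf_{\sigma>0}\mmse^\star(\sigma)>0$. If $\delta=\rho$, then $\mmse^\star(\sigma)/\sigma^2\to\infty$ as $\sigma\to0$. If $\delta>\rho$, then as $\sigma\to0$,
\[
\mmse^\star(\sigma)\ge(1-o(1))\rho\kappa\sigma^2,
\]
and, if in addition $f$ is continuous and positive at zero,
\[
\ber^\star(\sigma)\ge(1-o(1))2\rho f(0)\sigma\sqrt{2\kappa\ln(1/\sigma)} .
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:converse}.
\end{IEEEproof}

Theorems~\ref{thm:sharp} and~\ref{thm:converse} together give the main result.

\begin{corollary}
Let $\rho<\delta$. Every flat sequence, and in particular every sequence in Example~\ref{ex}, satisfies
\[
\overline\mmse(\sigma)\sim\mmse^\star(\sigma)\sim\rho\kappa\sigma^2\qquad(\sigma\to0).
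\]
If $f$ is continuous and positive at zero, it also satisfies $\overline\ber(\sigma)\sim\ber^\star(\sigma)\sim2\rho f(0)\sigma\sqrt{2\kappa\ln(1/\sigma)}$.
\end{corollary}

No optimality among all matrices is claimed for the exponent in Theorem~\ref{thm:sharp}(b).

\subsection{An Iterated Welch Bound}

For $\nu>0$ and $i\notin\Tc$, define
\[
h(i|\Tc)=\nu+\min_v\big\{\|a_i-A_\Tc v\|^2+\nu\|v\|^2\big\}.
\]
This is the $i$-th diagonal entry of the Schur complement of $\nu I+A^\T A$ after $\Tc$ is eliminated. It is at least $\nu$, it decreases as $\Tc$ grows, and
\begin{equation}
\tr(\nu I+A_\Tc^\T A_\Tc)^{-1}=\sum_{i\in\Tc}h(i|\Tc\setminus\{i\})^{-1}.\label{eq:trace}
\end{equation}
Let $\kappa(a)=(1-a)/(\delta-a)$ for $a<\delta$, and $\kappa(a)=\infty$ otherwise. The next lemma is a regularized, asymptotic form of the noise-amplification conjecture of \cite{HZG,HGMZ}.

\begin{lemma}\label{lem:welch}
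Let $i$ be uniform on $[N]$, and let $\Tc$ contain each other index independently with probability $\rho'\in(0,1)$. Then
\[
\liminf_{\nu\to0}\ \liminf_{N\to\infty}\ \inf_{\|A\|_F^2\le M}\EE\,h(i|\Tc)^{-1/2}\ge\sqrt{\kappa(\rho')}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $0<a<\min\{\rho',\delta\}$ and $K=\lfloor aN\rfloor$. Constants in this proof may depend on $a$. Let $h_k=h(i|\Tc)$ for a uniform set $\Tc$ of size $k$ and a uniform $i\notin\Tc$. By monotonicity, it suffices to prove the bound $\sqrt{\kappa(a)}$ for $\EE h_K^{-1/2}$. We may therefore assume that $\EE h_k^{-1/2}\le\sqrt{\kappa(a)}$ for all $k\le K$. In particular, $\EE h_k^{-1}\le C\nu^{-1/2}$.

Fix $k<K$, and put $n=N-k$ and $\mathcal U=[N]\setminus\Tc$. The Schur complement equals $\nu I+A_{\mathcal U}^\T\Gamma A_{\mathcal U}$, where $\Gamma=\nu(\nu I+A_\Tc A_\Tc^\T)^{-1}$. Let $\Omega$ be this matrix rescaled to have unit diagonal. Eliminating one more index $j$ multiplies $h(i|\Tc)$ by $1-\Omega_{ij}^2$. Averaging over the pairs $i\ne j$ gives
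\begin{equation}
\EE\ln h_{k+1}-\EE\ln h_k\le-\frac{\EE\|\Omega\|_F^2-n}{n(n-1)}.\label{eq:step}
\end{equation}

Split $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the part on the eigenspaces of $A_\Tc A_\Tc^\T$ with eigenvalue at most $\nu^{3/4}$. Then $\|\Gamma_2\|\le\nu^{1/4}$. The rank $d$ of $\Gamma_1$ is $M-k$ plus the number of eigenvalues of $A_\Tc^\T A_\Tc$ that are at most $\nu^{3/4}$. For $\nu\le1$, (\ref{eq:trace}) gives
\[
\EE d\le M-k+2\nu^{3/4}\,\EE\tr(\nu I+A_\Tc^\T A_\Tc)^{-1}\le M-k+C\nu^{1/4}N .
\]
Write $\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ comes from $\Gamma_1$. Both terms are positive semidefinite, and $\operatorname{rank}\Omega_1\le d$. With $b_i=\nu+\nu^{1/4}\|a_i\|^2$, we have
\[
(\Omega_2)_{ii}\le\min\{1,\,b_i/h(i|\Tc)\}\le\big(b_i/h(i|\Tc)\big)^{1/4}.
\]
By H\"older's inequality, $\EE\tr\Omega_2\le n(\EE b_i)^{1/4}(\EE h_k^{-1/2})^{1/2}\le C\nu^{1/16}n$.

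The Welch bound now gives $\|\Omega\|_F^2\ge\|\Omega_1\|_F^2\ge(\tr\Omega_1)^2/d$. By Cauchy--Schwarz,
\[
\EE\|\Omega\|_F^2\ge\frac{(\EE\tr\Omega_1)^2}{\EE d}\ge\frac{n^2(1-C\nu^{1/16})}{M-k+C\nu^{1/4}N}.
\]
Insert this into (\ref{eq:step}), sum over $k<K$, and use $\EE\ln h_0\le\ln(\nu+M/N)$. Up to an error that vanishes uniformly in $A$ as $N\to\infty$ and then $\nu\to0$,
\[
\EE\ln h_K\le\ln\delta-\int_0^a\Big(\frac1{\delta-t}-\frac1{1-t}\Big)dt=-\ln\kappa(a).
\]
Jensen's inequality completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{pf:converse}

Fix $\eta\in(0,1)$. Since $f$ is almost everywhere continuous, there is a smooth, compactly supported $\phi$ with $\phi^2\le f$ and $\int\phi^2=1-\eta$. Thus $f=(1-\eta)f_1+\eta f_2$, where $f_1=\phi^2/(1-\eta)$ has finite Fisher information $I_0$. Let $\Tc$ be the set of support indices whose values are drawn from $f_1$. It is a Bernoulli set of density $\rho'=(1-\eta)\rho$.

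\emph{1) Mean-square error.} Reveal $\Tc$ and all components of $x$ outside $\Tc$. By (F4) with $\nu=\sigma^2I_0$,
\[
\mmse(A,\sigma)\ge\frac{\sigma^2}N\,\EE\tr(\nu I+A_\Tc^\T A_\Tc)^{-1}.
\]
If $\delta<\rho$, choose $\eta$ so that $\rho'>\delta$. The kernel of $A_\Tc$ alone then gives $\mmse^\star(\sigma)\ge(\rho'-\delta)/I_0$.

In general, (\ref{eq:trace}) shows that the right-hand side equals $\sigma^2\rho'\,\EE h(i|\Tc\setminus\{i\})^{-1}$ for a uniform $i$. By Lemma~\ref{lem:welch} and Jensen's inequality, $\liminf_{\sigma\to0}\mmse^\star(\sigma)/\sigma^2\ge\rho'\kappa(\rho')$. Letting $\eta\to0$ settles the cases $\delta=\rho$ and $\delta>\rho$.

\emph{2) Bit-error rate.} Fix $\nu>0$ and an index $i$. Reveal $\Tc_i=\Tc\setminus\{i\}$ and all components of $x$ outside $\Tc_i\cup\{i\}$, and condition on them. Write $h=h(i|\Tc_i)$, let $v$ be the minimizer in its definition, and put
\[
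b=a_i-A_{\Tc_i}v,\qquad t_i=(1-\eta)\sigma\sqrt{2\ln(1/\sigma)/h}.
\]
Then $\|b\|^2\le h$ and $\|v\|^2\le h/\nu$. Below, $o(1)$ refers to $\sigma\to0$ and is uniform in $A$, $i$ and the revealed data.

When $x_i=t$, the observation with the known part removed is
\[
tb+A_{\Tc_i}(g+tv)+\sigma z,
\]
where $g$ is i.i.d.\ with density $f_1$. Let $|t|\le t_i$. Replacing $g+tv$ by $g$ changes the law by at most $|t|\|v\|\sqrt{I_0}=o(1)$ in total variation.

After this replacement and given $g$, the observation differs from the case $x_i=0$ by the Gaussian mean shift $tb$. Under the shift, the log-likelihood ratio has law $\mathcal N(\lambda,2\lambda)$, where
\[
\lambda=t^2\|b\|^2/(2\sigma^2)\le(1-\eta)^2\ln(1/\sigma).
\]
It therefore exceeds $(1-\eta)\ln(1/\sigma)$ with probability $o(1)$. Consequently, a detector with conditional false-alarm probability $\varphi$ declares $i$ with probability at most $\sigma^{\eta-1}\varphi+o(1)$ when $x_i=t$.

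Since $h\ge\nu$, we have $\pi_i:=\PP(|U_1|\le t_i)=(2f(0)+o(1))t_i$ and $\pi_i\sigma^{\eta-1}=o(1)$. The conditional error probability is thus at least
\[
(1-\rho)\varphi+\rho\pi_i\big(1-o(1)-\sigma^{\eta-1}\varphi\big)\ge(2\rho f(0)-o(1))\,t_i .
\]
Average this over $i$ and $\Tc_i$. Then let $N\to\infty$, $\sigma\to0$, $\nu\to0$ and $\eta\to0$ in this order, and apply Lemma~\ref{lem:welch}. This proves Theorem~\ref{thm:converse}.

\section{Conclusion}\label{sec:concl}

We studied i.i.d.\ sparse signals with continuous non-zero values, in the limit of large dimension followed by high SNR. All incoherent equal-norm tight frames attain the measurement threshold $\delta=\rho$. Flat ones attain the smallest mean-square error among matrices of the same energy, and also the smallest B-MAP bit-error rate when the density is continuous and positive at zero.

Several questions remain open. We do not know whether incoherence alone gives the sharp constants, or whether flat frames obey the replica prediction of \cite{TCVS} at every SNR. Our proofs use the density of the non-zero values, so they do not cover binary signals. Finally, the results concern exact a posteriori probabilities. They give the limit against which low-complexity proxies such as that of \cite{CH} can be measured, but they do not show that an efficient algorithm reaches it.

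\end{document}
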